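\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib,fullpage,booktabs,graphicx}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{\bf A Short Convergence Proof for Exact-Diffusion with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact-Diffusion with Momentum (EDM) is a decentralized stochastic gradient method whose limiting error does not depend on data heterogeneity. We give a short, self-contained proof of the convergence theorems of Hu, Chen, Liu and Mao for this method. The starting point is that EDM is the real part of a first-order diffusion recursion with a complex mixing matrix, and that the heterogeneity bias of this recursion is purely imaginary. A single convolution estimate then bounds the consensus error, both for non-convex objectives and under the Polyak-\L ojasiewicz condition. The proof covers the original ranges of step size and momentum and gives smaller constants. It also corrects one detail. The original statements and their proofs use different measures of initial heterogeneity, and with the stated measure the original coefficient can fail when the momentum is close to one and the network averages almost exactly. Our bounds hold with that measure for all parameters.
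\end{abstract}

\section{Introduction}
In decentralized stochastic optimization, $n$ agents, each communicating only with its neighbors in a graph, solve
\begin{equation}\label{eq:problem}
\min_{\mb x\in\mathbb R^d} f(\mb x)=\frac1n\sum_{i=1}^n f_i(\mb x),\qquad f_i(\mb x)=\E_{\bm\xi_i\sim\mathcal D_i}F_i(\mb x,\bm\xi_i).
\end{equation}
Agent $i$ can sample only from its own distribution $\mathcal D_i$. Communication is described by a mixing matrix $\W$, whose second largest eigenvalue $\lambda$ is close to one on poorly connected graphs.

When the distributions differ, decentralized SGD with a constant step size is biased \citep{lian2017,koloskova2020}. Exact-Diffusion (ED), also known as NIDS or D$^2$, removes this bias \citep{yuan2019,li2019,tang2018}. \cite{tang2018} analyzed it for non-convex objectives by solving a second-order recursion for each eigenvalue of $\W$, which required a step size $\alpha=\mathcal O((1-\lambda)^{3/2})$. \cite{alghunaim2022} reached $\alpha=\mathcal O(1-\lambda)$ by transforming and diagonalizing a primal-dual form of the method. Recent analyses of other variants of ED use the same transformation \citep{zhang2026} or systems of coupled error recursions \citep{alghunaim2026,fan2026}.

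Momentum \citep{polyak1964} has been added to decentralized SGD \citep{yu2019} and to gradient tracking \citep{takezawa2023,huang2024}. \cite{hu2025} added it to ED and showed that the resulting method, EDM, keeps the rates of ED. Their proof constructs a second copy of the iteration with the noise removed, and estimates the difference between the two copies by partial fractions. The second copy is then put in primal-dual form, diagonalized, and coupled with a momentum error through a $2\times2$ matrix inequality. The Polyak-\L ojasiewicz (PL) case needs another reference sequence and two Lyapunov functions, with part of the calculation referred to \cite{huang2024}. We know of no other proof of these theorems. Table~\ref{tab:1} compares the approaches.

\begin{table}[ht]
\caption{\footnotesize Non-convex analyses of ED and EDM. The fourth column is the coefficient of $\alpha^2L^2\sigma^2$ in the rate. The $\mathcal O$ notation treats $L$, the momentum $\beta$ and the smallest eigenvalue of $\W$ as constants.}\label{tab:1}
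\centering
\resizebox{\textwidth}{!}{
\begin{tabular}{ccccc}
\toprule
Method & Work & Step size & Network noise & Treatment of the consensus error\\
\midrule
ED & \cite{tang2018} & $\mathcal O((1-\lambda)^{3/2})$ & $\mathcal O((1-\lambda)^{-3})$ & second-order scalar recursions\\
ED & \cite{alghunaim2022} & $\mathcal O(1-\lambda)$ & $\mathcal O((1-\lambda)^{-1})$ & primal-dual transformation\\
EDM & \cite{hu2025} & $\mathcal O(1-\lambda)$ & $52\lambda^2/(1-\lambda)$ & second iteration, transformation, coupled system\\
EDM & This paper & $\mathcal O(1-\lambda)$ & $32\lambda^2/(1-\lambda)$ & one convolution estimate\\
\bottomrule
\end{tabular}}
\end{table}

This paper makes two contributions.
\begin{enumerate}
\item We derive both convergence theorems for EDM from one consensus inequality. The proof uses no dual variable, momentum error recursion or coupled system, and it quotes no convergence lemma from the literature. Momentum enters the consensus estimate only as an average over time.
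\item We obtain smaller constants and remove one of the two transient terms in the PL bound. We also show that the original heterogeneity coefficient needs a correction in one corner of the parameter range if the definition of heterogeneity is taken as stated (Section~\ref{sec:compare}).
\end{enumerate}

Several ingredients are borrowed. The averaged iterate is handled by the standard auxiliary sequence for momentum \citep{yu2019,liu2020}, and our descent steps follow \cite{hu2025}, who also separate the noise before estimating it. Unrolling the ED recursion and summing geometric convolutions goes back to \cite{tang2018}. Comparing local gradients with their values at the network average is taken from \cite{alghunaim2022}, and the eigenvalues of our complex matrix are the characteristic roots found in these analyses of ED. Closing a feedback inequality in an exponentially weighted norm is the small-gain method, used for decentralized optimization by \cite{nedic2017}. What we add is the real-part representation and its use to estimate every source of disagreement with one kernel.

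Section 2 gives the notation and assumptions. Section 3 recalls EDM and states its complex form. Section 4 contains the convergence results. The proofs are in Appendices A--D, and Appendix E verifies the comparison with the original statements.

\section{Preliminaries}
\subsection{Notations}
The matrix $\X^{(t)}\in\mathbb R^{n\times d}$ has the local iterates $\mb x_i^{(t)}$ as its rows. Their mean is $\xb^{(t)}$, and every row of $\overline{\X}^{(t)}$ equals this mean. With $\PP=\mb I-\frac1n\mb1\mb1^\top$, the consensus error is $\PP\X^{(t)}=\X^{(t)}-\overline\X^{(t)}$. The matrices $\nabla\mb f(\X)$ and $\mb G^{(t)}$ have rows $\nabla f_i(\mb x_i)$ and $\nabla F_i(\mb x_i^{(t)},\bm\xi_i^{(t)})$. We put
\[
\mb N^{(t)}=\mb G^{(t)}-\nabla\mb f(\X^{(t)}),\qquad \mb g^{(t)}=\frac1n\sum_{i=1}^n\nabla f_i(\mb x_i^{(t)}).
\]
Vectors carry the Euclidean norm, and $\|\cdot\|_\op$ is the spectral norm. For $\mb A\in\mathbb R^{n\times d}$ we use the \emph{normalized} norm $\|\mb A\|^2=\frac1n\|\mb A\|_{\mathrm F}^2$.

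A symbol without its time index denotes the whole sequence. Convolution is $(\mb K*\mb A)^{(t)}=\sum_{k=0}^t\mb K_k\mb A^{(t-k)}$. Given a horizon $T\ge1$ and a weight $\rho\in(0,1]$, we set
\[
\tn{\mb A}^2=\sum_{t=0}^{T-1}\rho^{-t}\,\E\|\mb A^{(t)}\|^2,\qquad \tau=\sum_{t=0}^{T-1}\rho^{-t}.
\]
Finally, $\mathrm j=\sqrt{-1}$ and $0^0=1$.

\subsection{Assumptions}
\begin{assumption}\label{as:W}
The matrix $\W$ is symmetric and positive semidefinite, $\W\mb1=\mb1$, and $\lambda=\|\W\PP\|_\op<1$.
\end{assumption}

\begin{assumption}\label{as:L}
{\bf(Smoothness)} Every $\nabla f_i$ is $L$-Lipschitz, and $f^\star=\inf f>-\infty$. We write $\tilde f=f-f^\star$.
\end{assumption}

\begin{assumption}\label{as:noise}
{\bf(Noise)} Conditionally on the samples drawn before time $t$, the rows of $\mb N^{(t)}$ are independent, have mean zero, and have expected squared norm at most $\sigma^2$.
\end{assumption}

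\begin{assumption}\label{as:PL}
{\bf(PL condition)} For some $\mu\in(0,L]$ and all $\mb x$, we have $\|\nabla f(\mb x)\|^2\ge2\mu\tilde f(\mb x)$.
\end{assumption}

\begin{remark}
These assumptions cover the setting of \cite{hu2025}. Assumption~\ref{as:PL} is needed only for Theorem~\ref{thm:PL}. The restriction $\mu\le L$ is automatic unless $f$ is constant, because $\|\nabla f\|^2\le2L\tilde f$.
\end{remark}

\section{The Method and Its Complex Form}
\subsection{Exact-Diffusion with Momentum}
Fix $\alpha>0$, $\beta\in[0,1)$ and a starting point $\mb x^{(0)}$. (If the starting point is random, condition on it.) EDM sets $\X^{(-1)}=\X^{(0)}=\mb1\mb x^{(0)\top}$ and $\mb M^{(-1)}=\mb0$, and for $t\ge0$ computes
\begin{align}
\mb M^{(t)}&=\beta\mb M^{(t-1)}+(1-\beta)\mb G^{(t)},\label{eq:M}\\
\X^{(t+1)}&=\W\big(2\X^{(t)}-\X^{(t-1)}-\alpha\mb M^{(t)}+\alpha\mb M^{(t-1)}\big).\label{eq:X}
\end{align}
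Thus $\mb M=b*\mb G$, where the weights $b_k=(1-\beta)\beta^k$ sum to one. The following constants are used throughout:
\[
r=\sqrt\lambda,\qquad \gamma=\frac{\alpha L}{1-\beta},\qquad \kappa=\min\Big\{1,\frac{1-\beta}{1-r}\Big\},\qquad \zeta_0=\|\W\PP\nabla\mb f(\X^{(0)})\|.
\]

\subsection{From Exact-Diffusion to a First-Order Recursion}
Define the complex mixing matrix
\[
\mb R=\W+\mathrm j\,(\W-\W^2)^{1/2}.
\]

\begin{lemma}\label{lem:complex}
Under Assumption~\ref{as:W}, let $\mb V^{(0)}=\X^{(0)}$ and
\begin{equation}\label{eq:V}
\mb V^{(t+1)}=\mb R\big(\mb V^{(t)}-\alpha\mb M^{(t)}\big).
\end{equation}
Then $\X^{(t)}=\re\mb V^{(t)}$ for all $t\ge0$.
\end{lemma}

Recursion \eqref{eq:V} has the form of decentralized momentum SGD without any bias correction. An eigenvalue $w\in[0,\lambda]$ of $\W$ on $\mb1^\perp$ corresponds to the eigenvalue $\omega=\sqrt w\,(\sqrt w+\mathrm j\sqrt{1-w})$ of $\mb R$. Since $1-\omega=-\mathrm j\sqrt{1-w}\,(\sqrt w+\mathrm j\sqrt{1-w})$, we have
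\begin{equation}\label{eq:omega}
|\omega|=\sqrt w,\qquad \frac{\omega}{1-\omega}=\mathrm j\sqrt{\frac{w}{1-w}}.
\end{equation}
The first identity says that $\mb R$ contracts disagreement by the factor $r$. The second says that the limiting disagreement caused by a constant real input is purely imaginary, so it does not appear in $\X^{(t)}$.

\section{Convergence Analysis}
Assumptions~\ref{as:W}--\ref{as:noise} are in force in the three lemmas of this section.

\subsection{Auxiliary Variables}
Let $\mb v^{(t)}$ be the mean of the rows of $\mb M^{(t-1)}$, so that $\mb v^{(0)}=\mb0$. As $\mb1^\top\mb R=\mb1^\top$, Lemma~\ref{lem:complex} gives $\xb^{(t)}=\xb^{(t-1)}-\alpha\mb v^{(t)}$. The usual auxiliary sequence is
\begin{equation}\label{eq:z}
\mb z^{(t)}=\xb^{(t)}-\frac{\alpha\beta}{1-\beta}\mb v^{(t)},\qquad\text{for which}\qquad L\|\mb z^{(t)}-\xb^{(t)}\|=\beta\gamma\|\mb v^{(t)}\|.
\end{equation}
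The next lemma collects the standard estimates for these averages.

\begin{lemma}\label{lem:mean}
For $t\ge0$ and $\rho>\beta$,
\begin{align}
\frac2\alpha\E\big[f(\mb z^{(t+1)})-f(\mb z^{(t)})\big]&\le-2\E\langle\nabla f(\mb z^{(t)}),\mb g^{(t)}\rangle+\alpha L\,\E\|\mb g^{(t)}\|^2+\frac{\alpha L\sigma^2}n,\label{eq:descent}\\
\E\|\mb v^{(t)}\|^2&\le\sum_{s=0}^{t-1}b_{t-1-s}\E\|\mb g^{(s)}\|^2+\frac{(1-\beta)\sigma^2}n,\label{eq:vpoint}\\
\gamma\tn{\mb v}^2&\le\frac{\alpha L}{\rho-\beta}\tn{\mb g}^2+\frac{\alpha L\sigma^2\tau}n.\label{eq:vsum}
\end{align}
\end{lemma}

\subsection{The Consensus Kernel}
Put $\mb H_0=\mb0$ and $\mb H_k=\re(\mb R^k)\PP$ for $k\ge1$. Unrolling \eqref{eq:V} from $\PP\mb V^{(0)}=\mb0$ gives $\PP\X=-\alpha\,\mb H*\mb M$, that is,
\begin{equation}\label{eq:conv}
\PP\X=-\alpha\,\mb K*\mb G,\qquad \mb K=b*\mb H.
\end{equation}
Both $\mb K$ and its partial sums $\mb J_k=\mb K_0+\dots+\mb K_k$ are controlled by the scalar sequence
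\[
p=b*q,\qquad\text{where } q_0=0\text{ and } q_k=r^{k-1}\text{ for }k\ge1.
\]

\begin{lemma}\label{lem:kernel}
For all $k\ge0$ and $\mb A\in\mathbb R^{n\times d}$, we have $p_k\le\kappa$ and
\[
\|\mb K_k\|_\op\le rp_k,\qquad \|\mb J_k\mb A\|\le\frac{p_k\|\W\PP\mb A\|}{\sqrt{1-\lambda}},\qquad \sum_{k\ge0}\|\mb K_k\|_\op^2\le\frac{2\lambda^2}{1-\lambda}.
\]
\end{lemma}

\subsection{The Consensus Inequality}
For $\rho>\max\{\beta,r\}$, multiplying two geometric series gives
\[
\Gamma:=\sum_{k\ge0}\rho^{-k}p_k=\frac{\rho(1-\beta)}{(\rho-\beta)(\rho-r)}\ \ge\ \sum_{k\ge0}p_k=\frac1{1-r}.
\]

\begin{lemma}\label{lem:consensus}
If $\rho>\max\{\beta,r\}$ and $\alpha L\Gamma\le\frac14$, then
\[
L^2\tn{\PP\X}^2\le\alpha L\tn{\mb v}^2+Q,\qquad Q=\frac{32\alpha^2L^2\lambda^2\sigma^2\tau}{1-\lambda}+\frac{4\kappa\Gamma\alpha^2L^2\zeta_0^2}{3(1-r)}.
\]
\end{lemma}

\begin{remark}
We apply this lemma with $\rho=1$ in the non-convex case and with $\rho=1-\alpha\mu$ under the PL condition. Neither theorem needs any other estimate of the consensus error.
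\end{remark}

\subsection{Non-Convex}
\begin{theorem}\label{thm:nc}
Let Assumptions~\ref{as:W}--\ref{as:noise} hold, and let $\alpha\le\min\big\{\frac{1-\sqrt\lambda}{4L},\frac{1-\beta}{4L}\big\}$. For every $T\ge1$,
\begin{multline*}
\frac1T\sum_{t=0}^{T-1}\Big(\frac12\E\|\mb g^{(t)}\|^2+\E\|\nabla f(\xb^{(t)})\|^2\Big)\\
\le\frac{2\tilde f(\mb x^{(0)})}{\alpha T}+\frac{2\alpha L\sigma^2}n+\frac{32\alpha^2L^2\lambda^2\sigma^2}{1-\lambda}+\frac{4\kappa\alpha^2L^2\zeta_0^2}{3(1-\sqrt\lambda)^2T}.
\end{multline*}
\end{theorem}

Since $\kappa\le1$, the heterogeneity coefficient is bounded uniformly in the momentum. The choice $\beta=0$ gives a result for ED.

\subsection{PL-Condition}
\begin{theorem}\label{thm:PL}
Let Assumptions~\ref{as:W}--\ref{as:PL} hold, and let $\alpha\le\min\big\{\frac{1-\sqrt\lambda}{10L},\frac{1-\beta}{5L}\big\}$. For every $T\ge0$,
\[
\E\tilde f(\xb^{(T)})\le\Big(2\tilde f(\mb x^{(0)})+\frac{2\kappa\alpha^3L^2\zeta_0^2}{(1-\sqrt\lambda)^2}\Big)(1-\alpha\mu)^T+\frac{3\alpha L\sigma^2}{n\mu}+\frac{32\alpha^2L^2\lambda^2\sigma^2}{\mu(1-\lambda)}.
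\]
\end{theorem}

\subsection{Comparison with the Original Statements}\label{sec:compare}
Under the respective step-size conditions above, Theorems 5 and 6 of \cite{hu2025} assert that
\begin{multline}\label{eq:orig1}
\frac1T\sum_{t=0}^{T-1}\Big(\frac14\E\|\mb g^{(t)}\|^2+\E\|\nabla f(\xb^{(t)})\|^2\Big)\\
\le\frac{2\tilde f(\mb x^{(0)})}{\alpha T}+\frac{2\alpha L\sigma^2}n+\frac{52\alpha^2L^2\lambda^2\sigma^2}{1-\lambda}+\frac{8C_0\alpha^2L^2\zeta^2}{(1-r)^2T}
\end{multline}
and
\begin{multline}\label{eq:orig2}
\E\tilde f(\xb^{(T)})\le\Big(9\tilde f(\mb x^{(0)})+\frac{D_1\alpha^3L^2\zeta^2}{(1-r)^2}\Big)(1-\alpha\mu)^T+\frac{D_2\alpha^2L\zeta^2}{1-\lambda}\rho_2^T\\
+\frac{6\alpha L\sigma^2}{n\mu}+\frac{169\alpha^2L^2\lambda^2\sigma^2}{\mu(1-\lambda)}.
\end{multline}
Here $\zeta$ measures the initial heterogeneity and, with $\epsilon=1-\beta$,
\begin{align*}
C_0&=\frac{24\epsilon^2}{1+r}+12\beta^2\lambda(1-r)+\frac{2\beta^3\lambda}\epsilon,&
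D_1&=\frac{320\epsilon^2}{3(1+r)}+\frac{160}3\beta^2\lambda(1-r)+\frac{50\beta^2\lambda}{3\epsilon},\\
\rho_2&=1-\tfrac15\min\{1-r,2\epsilon\},&
D_2&=\frac{100}3\Big(4\epsilon^2+2\beta^2\lambda(1-\lambda)+\frac{5\beta^2\lambda}{3\epsilon}\Big).
\end{align*}
We have repaired three misprints in accordance with the original proofs: a missing square on the norm defining $\zeta^2$, a missing $L$ in the PL step size, and $f$ in place of $\tilde f$ on the left of \eqref{eq:orig2}.

One discrepancy remains. The original statement takes $\zeta=\zeta_0$. The original proofs use the inequality $\|\PP\nabla\mb f(\X^{(0)})\|\le\zeta$ to bound the initial momentum error, and so require the larger quantity
\[
\hat\zeta_0=\|\PP\nabla\mb f(\X^{(0)})\|,\qquad \zeta_0\le\lambda\hat\zeta_0.
\]
The following proposition treats both readings.

\begin{proposition}\label{prop:compare}
Theorems~\ref{thm:nc} and~\ref{thm:PL} have the following consequences.
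\begin{enumerate}
\item[(i)] With $\zeta=\hat\zeta_0$, both \eqref{eq:orig1} and \eqref{eq:orig2} hold for all $\beta$ and $\lambda$.
\item[(ii)] With $\zeta=\zeta_0$, inequality \eqref{eq:orig1} holds outside the region $\sqrt\lambda<1-\beta<0.01$, and \eqref{eq:orig2} holds outside the region $\sqrt\lambda<1-\beta<0.02$.
\item[(iii)] With $\zeta=\zeta_0$, both hold for all $\beta$ and $\lambda$ once $C_0$ and $D_1$ are replaced by $C_0+\epsilon$ and $D_1+4\epsilon$.
\end{enumerate}
Some correction is necessary in (iii): with $\zeta=\zeta_0$ and the original constants, there is an instance that violates both \eqref{eq:orig1} and \eqref{eq:orig2}.
\end{proposition}

\section{Conclusions}
Writing EDM as the real part of a first-order recursion reduces its consensus analysis to the two identities \eqref{eq:omega} and a convolution estimate. The non-convex and PL theorems then follow from the usual descent argument with two choices of weight. Like the original results, our bounds show that momentum preserves the rate of ED. They do not show that it improves the leading terms.

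\begin{thebibliography}{99}
\bibitem[Alghunaim and Yuan(2022)]{alghunaim2022}
Alghunaim, S.~A. and K.~Yuan (2022). A unified and refined convergence analysis for non-convex decentralized learning. {\em IEEE Transactions on Signal Processing\/} 70, 3264--3279.

\bibitem[Alghunaim and Yuan(2026)]{alghunaim2026}
Alghunaim, S.~A. and K.~Yuan (2026). CED-EF: Compressed exact diffusion with error feedback for multi-agent learning. arXiv:2608.23013.

\bibitem[Fan et~al.(2026)]{fan2026}
Fan, Y., W.~Luo, and J.~Zhang (2026). Private decentralized optimization with noise reduction and bias correction. arXiv:2609.27658.

\bibitem[Hu et~al.(2025)]{hu2025}
Hu, Y., X.~Chen, W.~Liu, and X.~Mao (2025). A bias-correction decentralized stochastic gradient algorithm with momentum acceleration. arXiv:2501.19082.

\bibitem[Huang et~al.(2024)]{huang2024}
Huang, K., S.~Pu, and A.~Nedi\'c (2024). An accelerated distributed stochastic gradient method with momentum. arXiv:2402.09714.

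\bibitem[Koloskova et~al.(2020)]{koloskova2020}
Koloskova, A., N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~Stich (2020). A unified theory of decentralized SGD with changing topology and local updates. In {\em International Conference on Machine Learning}, 5381--5393.

\bibitem[Li et~al.(2019)]{li2019}
Li, Z., W.~Shi, and M.~Yan (2019). A decentralized proximal-gradient method with network independent step-sizes and separated convergence rates. {\em IEEE Transactions on Signal Processing\/} 67(17), 4494--4506.

\bibitem[Lian et~al.(2017)]{lian2017}
Lian, X., C.~Zhang, H.~Zhang, C.-J. Hsieh, W.~Zhang, and J.~Liu (2017). Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. {\em Advances in Neural Information Processing Systems\/} 30.

\bibitem[Liu et~al.(2020)]{liu2020}
Liu, Y., Y.~Gao, and W.~Yin (2020). An improved analysis of stochastic gradient descent with momentum. {\em Advances in Neural Information Processing Systems\/} 33, 18261--18271.

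\bibitem[Nedi\'c et~al.(2017)]{nedic2017}
Nedi\'c, A., A.~Olshevsky, and W.~Shi (2017). Achieving geometric convergence for distributed optimization over time-varying graphs. {\em SIAM Journal on Optimization\/} 27(4), 2597--2633.

\bibitem[Polyak(1964)]{polyak1964}
Polyak, B.~T. (1964). Some methods of speeding up the convergence of iteration methods. {\em USSR Computational Mathematics and Mathematical Physics\/} 4(5), 1--17.

\bibitem[Takezawa et~al.(2023)]{takezawa2023}
Takezawa, Y., H.~Bao, K.~Niwa, R.~Sato, and M.~Yamada (2023). Momentum tracking: Momentum acceleration for decentralized deep learning on heterogeneous data. {\em Transactions on Machine Learning Research}.

\bibitem[Tang et~al.(2018)]{tang2018}
Tang, H., X.~Lian, M.~Yan, C.~Zhang, and J.~Liu (2018). D$^2$: Decentralized training over decentralized data. In {\em International Conference on Machine Learning}, 4848--4856.

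\bibitem[Yu et~al.(2019)]{yu2019}
Yu, H., R.~Jin, and S.~Yang (2019). On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. In {\em International Conference on Machine Learning}, 7184--7193.

\bibitem[Yuan et~al.(2019)]{yuan2019}
Yuan, K., B.~Ying, X.~Zhao, and A.~H. Sayed (2019). Exact diffusion for distributed optimization and learning, Part I: Algorithm development. {\em IEEE Transactions on Signal Processing\/} 67(3), 708--723.

\bibitem[Zhang et~al.(2026)]{zhang2026}
Zhang, H., B.~Kong, J.~Geng, and Z.~Huang (2026). SUDA-Muon: Structural design principles and boundaries for fully decentralized Muon. arXiv:2604.23980.
\end{thebibliography}

\appendix
\section{Some Basic Properties}
By induction on $t$, Assumptions~\ref{as:L} and~\ref{as:noise} make all iterates square integrable, so every norm below is finite.

Delaying a sequence by $k$ steps, with zeros inserted at the start, multiplies $\tn{\cdot}$ by at most $\rho^{-k/2}\le\rho^{-k}$. For any deterministic kernel $\mb K$, the triangle inequality therefore gives Young's inequality in the form
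\begin{equation}\label{eq:young}
\tn{\mb K*\mb A}\le\Big(\sum_{k\ge0}\rho^{-k}\|\mb K_k\|_\op\Big)\tn{\mb A}.
\end{equation}

For any $\mb y$, smoothness gives
\[
\|\nabla f(\mb y)-\mb g^{(t)}\|^2\le\frac{L^2}n\sum_{i=1}^n\|\mb y-\mb x_i^{(t)}\|^2=L^2\|\mb y-\xb^{(t)}\|^2+L^2\|\PP\X^{(t)}\|^2.
\]
Expanding the left side, we obtain
\begin{equation}\label{eq:inner}
2\langle\nabla f(\mb y),\mb g^{(t)}\rangle\ge\|\nabla f(\mb y)\|^2+\|\mb g^{(t)}\|^2-L^2\|\mb y-\xb^{(t)}\|^2-L^2\|\PP\X^{(t)}\|^2.
\end{equation}

Lastly, $f^\star\le f(\mb y-\nabla f(\mb y)/L)\le f(\mb y)-\|\nabla f(\mb y)\|^2/(2L)$, so $\|\nabla f(\mb y)\|^2\le2L\tilde f(\mb y)$. Hence
\begin{equation}\label{eq:transfer}
\tilde f(\mb x)\le\tilde f(\mb y)+\|\nabla f(\mb y)\|\,\|\mb x-\mb y\|+\frac L2\|\mb x-\mb y\|^2\le2\tilde f(\mb y)+L\|\mb x-\mb y\|^2.
\end{equation}

\section{Proof of Lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:complex}]
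Set $\mb V^{(-1)}=\X^{(0)}$. Since $\mb R\mb1=\mb1$, equation \eqref{eq:V} also holds at $t=-1$. The identity $(\mb R-\W)^2=\W^2-\W$ reads $\mb R^2=2\W\mb R-\W$. Thus, for $t\ge0$,
\[
\mb V^{(t+1)}=\mb R^2\big(\mb V^{(t-1)}-\alpha\mb M^{(t-1)}\big)-\alpha\mb R\mb M^{(t)}
=\W\big(2\mb V^{(t)}-\mb V^{(t-1)}+\alpha\mb M^{(t-1)}\big)-\alpha\mb R\mb M^{(t)}.
\]
As $\mb M$ is real and $\re\mb R=\W$, the sequence $\re\mb V$ satisfies \eqref{eq:X} with the same initial values as $\X$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mean}]
Let $\bar{\mb n}^{(t)}$ be the mean of the rows of $\mb N^{(t)}$. Given the past, it is centered and has second moment at most $\sigma^2/n$. By \eqref{eq:M} and \eqref{eq:z},
\[
\mb v^{(t+1)}=\beta\mb v^{(t)}+(1-\beta)(\mb g^{(t)}+\bar{\mb n}^{(t)}),\qquad \mb z^{(t+1)}=\mb z^{(t)}-\alpha(\mb g^{(t)}+\bar{\mb n}^{(t)}).
\]
The second identity and the smoothness of $f$ give \eqref{eq:descent}. The first and the convexity of $\|\cdot\|^2$ give
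\[
\E\|\mb v^{(t+1)}\|^2\le\beta\E\|\mb v^{(t)}\|^2+(1-\beta)\E\|\mb g^{(t)}\|^2+(1-\beta)^2\sigma^2/n,
\]
which unrolls to \eqref{eq:vpoint}. For \eqref{eq:vsum}, multiply \eqref{eq:vpoint} by $\gamma\rho^{-t}$, sum over $t<T$, and use $\sum_k\rho^{-k-1}b_k=(1-\beta)/(\rho-\beta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
We have $p_k\le(\sum_\ell b_\ell)\max_\ell q_\ell=1$ and $p_k\le(\max_\ell b_\ell)\sum_\ell q_\ell=(1-\beta)/(1-r)$. Hence $p_k\le\kappa$.

Let $\mb S_k=\mb H_0+\dots+\mb H_k$, so that $\mb J=b*\mb S$. Both $\mb H_k$ and $\mb S_k$ annihilate $\mb1$ and are diagonal in an orthonormal eigenbasis of $\W$. For $k\ge1$, by \eqref{eq:omega}, their remaining eigenvalues satisfy
\[
|\re\omega^k|\le r^k,\qquad
\Big|\re\frac{\omega(1-\omega^k)}{1-\omega}\Big|=\sqrt{\frac w{1-w}}\,|\im\omega^k|\le\frac{w\,r^{k-1}}{\sqrt{1-\lambda}}.
\]
So $\|\mb H_k\|_\op\le rq_k$ and $\|\mb S_k\mb A\|\le q_k\|\W\PP\mb A\|/\sqrt{1-\lambda}$. Convolving with $b$ gives the bounds on $\mb K_k$ and $\mb J_k$. Finally, Jensen's inequality and $\mb H_1=\W\PP$ yield
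\[
\sum_k\|\mb K_k\|_\op^2\le\sum_k\sum_{\ell\le k}b_\ell\|\mb H_{k-\ell}\|_\op^2=\sum_k\|\mb H_k\|_\op^2\le\lambda^2+\sum_{k\ge2}\lambda^k\le\frac{2\lambda^2}{1-\lambda}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:consensus}]
Put
\[
\mb A^{(t)}=\nabla\mb f(\X^{(t)})-\nabla\mb f(\overline\X^{(t)}),\qquad \mb D^{(t)}=\nabla\mb f(\overline\X^{(t)})-\nabla\mb f(\overline\X^{(t-1)}).
\]
By smoothness, $\|\mb A^{(t)}\|\le L\|\PP\X^{(t)}\|$ and $\|\mb D^{(t)}\|\le\alpha L\|\mb v^{(t)}\|$. Substituting $\mb G^{(t)}=\mb A^{(t)}+\sum_{s=0}^t\mb D^{(s)}+\mb N^{(t)}+\nabla\mb f(\X^{(0)})$ into \eqref{eq:conv} gives
\begin{equation}\label{eq:split}
-\frac1\alpha\PP\X^{(t)}=(\mb K*\mb A)^{(t)}+(\mb J*\mb D)^{(t)}+(\mb K*\mb N)^{(t)}+\mb J_t\nabla\mb f(\X^{(0)}).
\end{equation}
We bound the four terms with Lemma~\ref{lem:kernel}. For the first two, \eqref{eq:young} gives
\[
\tn{\mb K*\mb A}\le r\Gamma L\tn{\PP\X},\qquad \tn{\mb J*\mb D}\le\frac{\alpha L\Gamma\tn{\mb v}}{\sqrt{1-\lambda}}.
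\]
The $\mb N^{(t)}$ are martingale differences and $\mb K$ is deterministic, so the cross terms vanish in
\[
\E\|(\mb K*\mb N)^{(t)}\|^2=\sum_{k=0}^t\E\|\mb K_k\mb N^{(t-k)}\|^2\le\frac{2\lambda^2\sigma^2}{1-\lambda}.
\]
For the last term, $p_t^2\le\kappa p_t$ gives $\sum_t\rho^{-t}\|\mb J_t\nabla\mb f(\X^{(0)})\|^2\le\kappa\Gamma\zeta_0^2/(1-\lambda)$.

Apply the triangle inequality to \eqref{eq:split}, use $\alpha L\Gamma\le\frac14$, and move the first term to the left:
\[
\Big(1-\frac r4\Big)\tn{\PP\X}\le\frac\alpha{\sqrt{1-\lambda}}\Big(\frac14\tn{\mb v}+\sqrt{2\tau}\,\lambda\sigma+\sqrt{\kappa\Gamma}\,\zeta_0\Big).
\]
Now square. Since $(1-r/4)^2(1+r)\ge(1-r/2)(1+r)\ge1$ and, by Cauchy--Schwarz, $(x+y+z)^2\le8x^2+8y^2+\frac43z^2$, we get
\[
L^2\tn{\PP\X}^2\le\frac{\alpha^2L^2}{1-r}\Big(\frac12\tn{\mb v}^2+16\lambda^2\sigma^2\tau+\frac43\kappa\Gamma\zeta_0^2\Big).
\]
The lemma follows from $\alpha L/(1-r)\le\alpha L\Gamma\le\frac14$ and $1/(1-r)\le2/(1-\lambda)$.
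\end{proof}

\section{Proof of Theorem~\ref{thm:nc}}
\begin{proof}
Take $\rho=1$. Then $\tau=T$ and $\Gamma=1/(1-r)$, so Lemma~\ref{lem:consensus} applies. By \eqref{eq:z},
\[
2\big|\langle\nabla f(\mb z^{(t)})-\nabla f(\xb^{(t)}),\mb g^{(t)}\rangle\big|\le\beta\gamma\big(\|\mb v^{(t)}\|^2+\|\mb g^{(t)}\|^2\big).
\]
Insert this and \eqref{eq:inner}, with $\mb y=\xb^{(t)}$, into \eqref{eq:descent}. Summing over $t<T$ and using $\alpha L+\beta\gamma=\gamma$, we find
\[
\tn{\nabla f(\xb)}^2+(1-\gamma)\tn{\mb g}^2\le\frac{2\tilde f(\mb x^{(0)})}\alpha+\frac{\alpha L\sigma^2T}n+\beta\gamma\tn{\mb v}^2+L^2\tn{\PP\X}^2.
\]
By Lemma~\ref{lem:consensus} and \eqref{eq:vsum}, the last two terms total at most
\[
\gamma\tn{\mb v}^2+Q\le\gamma\tn{\mb g}^2+\frac{\alpha L\sigma^2T}n+Q.
\]
Since $1-2\gamma\ge\frac12$, dividing by $T$ proves the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:PL}}
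\begin{proof}
The case $T=0$ is trivial. Take $\rho=1-\alpha\mu\ge1-\alpha L$. The step-size condition gives $\rho-\beta\ge\frac45(1-\beta)$ and $\rho-r\ge\frac9{10}(1-r)$. Hence $\Gamma\le\frac{3\rho}{2(1-r)}$, and Lemma~\ref{lem:consensus} applies.

Write $\Delta_t=\E\tilde f(\mb z^{(t)})$. Insert \eqref{eq:inner}, with $\mb y=\mb z^{(t)}$, into \eqref{eq:descent}. The PL condition, \eqref{eq:z} and $(\beta\gamma)^2\le\beta\gamma$ give
\[
\frac2\alpha(\Delta_{t+1}-\rho\Delta_t)+(1-\alpha L)\E\|\mb g^{(t)}\|^2\le\frac{\alpha L\sigma^2}n+\beta\gamma\E\|\mb v^{(t)}\|^2+L^2\E\|\PP\X^{(t)}\|^2.
\]
Multiply by $\rho^{-t}$ and sum over $t<T$. By Lemma~\ref{lem:consensus} and \eqref{eq:vsum}, the last two terms contribute at most $\gamma\tn{\mb v}^2+Q\le\frac14\tn{\mb g}^2+\alpha L\sigma^2\tau/n+Q$. Since $1-\alpha L-\frac14\ge\frac12$, multiplying the result by $\alpha\rho^{T-1}$ gives
\begin{equation}\label{eq:PLsum}
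2\Delta_T+\frac\alpha2\rho^{T-1}\tn{\mb g}^2\le2\rho^T\tilde f(\mb x^{(0)})+\alpha\rho^{T-1}\Big(\frac{2\alpha L\sigma^2\tau}n+Q\Big).
\end{equation}
To pass from $\mb z^{(T)}$ to $\xb^{(T)}$, use \eqref{eq:transfer}, then \eqref{eq:vpoint} with $\beta\le\rho$:
\[
\E\tilde f(\xb^{(T)})\le2\Delta_T+\frac{\alpha\gamma}{1-\beta}\E\|\mb v^{(T)}\|^2\le2\Delta_T+\alpha\gamma\rho^{T-1}\tn{\mb g}^2+\frac{\alpha\gamma\sigma^2}n.
\]
As $\gamma\le\frac12\le L/\mu$, this is at most the right side of \eqref{eq:PLsum} plus $\alpha L\sigma^2/(n\mu)$. Substituting $\alpha\rho^{T-1}\tau\le1/\mu$ and $\Gamma\le\frac{3\rho}{2(1-r)}$ proves the theorem.
\end{proof}

\section{Proof of Proposition~\ref{prop:compare}}
This appendix is not used in the convergence proofs.

\subsection{The Constants}
All other terms compare directly, so it suffices to check that $\frac43\kappa\zeta_0^2\le8C_0\zeta^2$ and $2\kappa\zeta_0^2\le D_1\zeta^2$. Both $8C_0$ and $D_1$ are at least $50\epsilon^2+16\beta^3\lambda/\epsilon$. If $\epsilon\ge\frac13$, this exceeds $2$, and (i)--(iii) follow.

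Suppose that $\epsilon<\frac13$. Then both constants are at least $4\lambda/\epsilon$, which gives (i) because $\kappa\zeta_0^2\le\lambda^2\hat\zeta_0^2$. If $r\ge\epsilon$, then
\[
\kappa=\kappa(1-r)+\kappa r\le\epsilon+r\le2\lambda/\epsilon,
\]
which gives (ii) and (iii). If $r<\epsilon$, then $\kappa\le\epsilon/(1-\epsilon)\le2\epsilon$, which gives (iii). In this last case we also have $\epsilon^2/(1+r)\ge\kappa h(\epsilon)$, where $h(\epsilon)=\epsilon(1-\epsilon)/(1+\epsilon)$ is increasing on $[0,\frac13]$. Part (ii) now follows from the first terms of $C_0$ and $D_1$, since $192\,h(0.01)>\frac43$ and $\frac{320}3h(0.02)>2$.

\subsection{The Counterexample}
Take $n=2$, $d=1$, $\sigma=0$ and $x^{(0)}=0$. For small $\epsilon>0$ and $\lambda>0$, let
\[
\W=\frac12\begin{pmatrix}1+\lambda&1-\lambda\\1-\lambda&1+\lambda\end{pmatrix},\qquad L=2,\quad\mu=\sqrt\epsilon,\quad\alpha=\frac\epsilon{10},\quad T=\lceil\epsilon^{-5/4}\rceil.
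\]
Let $f_{1,2}(x)=\mu x^2/2\pm\phi(x)$, where $\phi'(x)=x+1/\lambda$ on $[-1,1]$. On each side of this interval, continue $\phi'$ linearly to zero with slope of modulus one, and then by zero. Thus $\phi$ is bounded and $1$-smooth. All assumptions of \cite{hu2025} and both step-size conditions hold, with $\tilde f(x^{(0)})=0$ and $\zeta_0=1$.

Write $x_{1,2}^{(t)}=\bar x^{(t)}\pm u^{(t)}$. While the iterates stay in $[-1,1]$, the two gradients have mean $g^{(t)}=\mu\bar x^{(t)}+u^{(t)}$ and half-difference $1/\lambda+\mathcal O(1)$. So \eqref{eq:M} and \eqref{eq:X} give
\[
u^{(t+1)}=-\alpha\epsilon\beta^t+\mathcal O(\lambda),\qquad \bar x^{(t)}=-\alpha\sum_{s=0}^{t-1}(1-\beta^{t-s})\big(\mu\bar x^{(s)}+u^{(s)}\big).
\]
First let $\lambda\to0$ with $\epsilon$ fixed. The limiting sequences satisfy $\sum_t|u^{(t)}|\le\alpha$ and $\max_{t\le T}|\bar x^{(t)}|\le\alpha^2/(1-\alpha\mu T)$. In particular, for small $\lambda$ the iterates do stay in $[-1,1]$ up to time $T$.

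Now let $\epsilon\to0$. Since $\alpha\mu T\to0$ and $\epsilon T\to\infty$, the limiting sequences satisfy
\[
\bar x^{(T)}\sim\alpha^2,\qquad \sum_{t<T}(u^{(t)})^2\sim\frac{\alpha^2\epsilon}2,\qquad \sum_{t<T}(\mu\bar x^{(t)})^2=\mathcal O(\alpha^2\epsilon^{7/4}).
\]
After multiplication by $T$, the left side of \eqref{eq:orig1} is therefore asymptotic to $\alpha^2\epsilon/8$, whereas its right side is $768\alpha^2\epsilon^2$. The left side of \eqref{eq:orig2} is asymptotic to $\mu\alpha^4/2$, which has order $\epsilon^{9/2}$. Its right side is $\mathcal O(\epsilon^5)$, because $D_1,D_2=\mathcal O(\epsilon^2)$ and $\rho_2^T\le\exp(-\frac25\epsilon^{-1/4})$. Both inequalities thus fail when $\epsilon$, and then $\lambda$, are chosen small enough. \qed

\end{document}
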